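\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\csos}[1]{\mathsf{C}_{\mathsf{SOS}}(#1)}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\zero}{\bm{0}}

\title{Polynomial Optimization over Convex Bodies\\ via Conditional Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

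\begin{document}
\maketitle

\begin{abstract}
We study a Sums-of-Squares counterpart of the conditional SAGE relaxations of Murray, Chandrasekaran, and Wierman. A level-$r$ certificate over a convex body $X\subset\R^n$ is a sum of terms $\ell q^2$, where $\ell$ is affine and nonnegative on $X$, and $\deg q\le r$. These certificates depend only on the set $X$, and for a polytope they are those of Lasserre's hierarchy. For objectives of degree $d$ and levels $r\ge Cd^3n\log(nd)$, we prove that the error relative to the range of the objective is $O(d^6n^2\log^2(nd)/r^2)$ on every convex body, with absolute constants. For fixed $d\geq 2$ this is optimal in the worst case, up to a factor $O(\log^2 n)$. For quadratic objectives we determine the worst-case error to within that factor at every level. We obtain degree bounds in Putinar's Positivstellensatz for polytopes which do not depend on the number or the conditioning of the constraints. With additional polynomial constraints that satisfy a \L{}ojasiewicz inequality of exponent $\nu\geq 1$, the error is $O(r^{-2/\nu})$.

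\medskip
\noindent\textbf{Keywords: polynomial optimization, SOS certificates, partial dualization, effective Positivstellensatz, convex geometry.}
\end{abstract}

\section{Introduction}

A convex body is a compact convex subset of $\R^n$ with nonempty interior. Minimizing a polynomial over such a set is hard, even for a quadratic over a box. The standard source of lower bounds is Lasserre's Sums-of-Squares (SOS) hierarchy \cite{Las}, which operates on a list of inequalities describing the set. Its known convergence rates fall into two groups. For a few very symmetric sets, explicit orthogonal polynomials give fast rates. For general sets, including general polytopes, the rates are slower and their constants depend on the chosen inequalities.

Murray, Chandrasekaran, and Wierman \cite{MCW} took a different route for signomials. Their conditional SAGE certificates depend on a convex set $X$, and not on any description of it. From these they built a ``minimax-free'' hierarchy, in which the constraints defining $X$ never enter a Lagrangian, and a method for recovering points of $X$ through a perspective map. They remarked that they knew of no counterpart to this hierarchy in polynomial optimization.

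This article analyzes such a counterpart. We certify nonnegativity on $X$ by sums of terms $\ell q^2$, where $\ell$ ranges over all affine functions that are nonnegative on $X$. The resulting hierarchy is invariant under affine changes of variables. One can therefore ask a question that involves no condition numbers: how large can the error at level $r$ be, over all convex bodies in $\R^n$?

Our main result answers this question up to logarithms. For objectives of fixed degree $d\geq2$ and levels $r\ge n\log n$, the worst-case relative error lies between constant multiples of
\[
\frac{n^2}{r^2}\qquad\text{and}\qquad\frac{n^2\log^2 n}{r^2}.
\]
The upper bound requires no symmetry, smoothness, or semialgebraicity of $X$. It applies as it stands to Lasserre's hierarchy on every polytope, however that polytope is described.

\subsection{Article outline and our contributions}

Section \ref{sec:background} reviews earlier work and the classical facts that we use.

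Section \ref{sec:cond} defines the conditional SOS cones and states our results. Theorem \ref{thm:main} gives the universal rate, with polynomial dependence on the degree. Theorem \ref{thm:all} covers levels below the dimension. Behind Theorem \ref{thm:main} is a statement about solution recovery (Theorem \ref{thm:recover}): every dual feasible point is close to a mixture of evaluations at points produced by the perspective map. The Euclidean ball gives a nearly matching lower bound (Theorem \ref{thm:ball}). Section \ref{sec:ref} draws consequences for polytopes, spectrahedra, sets known through their support functions, and nonconvex constraints.

Section \ref{sec:proofs} contains the main proofs. The idea is to treat a dual feasible point as if it were the law of a random vector, and to observe that vector twice with independent noise. The two observations have a true joint distribution, even though the vector itself need not exist. The $MM^*$ estimate from Banach space theory shows that suitable observations can be made with polynomials of degree nearly linear in $n$.

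\subsection{Notation and preliminary definitions}

Throughout, $n\ge2$, $d\ge2$, and $r\geq 1$ are integers, and $X\subset\R^n$ is a convex body. Vectors and matrices are set in bold, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. Both may change between occurrences.

The real polynomials of degree at most $k$ form the space $\cP_k$. The dual $K^\dagger$ of a cone $K\subset\cP_k$ consists of the linear functionals that are nonnegative on $K$. We write $D_{\bu}=\bu\cdot\nabla$ and
\[
f_X^\star\doteq\min_X f,\qquad \osc_X f\doteq\max_X f-\min_X f,\qquad \|f\|_X\doteq\max_X|f|.
\]
The support function of $X$ is $\sigma_X$. We let $\|\cdot\|$ be the norm on $\R^n$ with unit ball $X-X$. Its dual norm is the width $\|\bxi\|_*=\sigma_X(\bxi)+\sigma_X(-\bxi)$. Distances $\dist(\cdot,\cdot)$ are measured in $\|\cdot\|$. The Fourier transform is $\hat\psi(\bxi)=(2\pi)^{-n/2}\int\psi(\by)e^{-i\bxi\cdot\by}\,d\by$.

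\section{Background}\label{sec:background}

\subsection{Conditional certificates and partial dualization}

An $X$-SAGE signomial is a sum of signomials that are nonnegative on $X$ and have at most one negative coefficient each \cite{MCW}. Partial dualization handles some constraints through the set $X$, and the rest through Lagrange multipliers. The dual of the $X$-SAGE cone involves pairs $(\bz,v)$ with $\bz/v\in X$, and \cite{MCW} uses these ratios as candidate solutions. We take both ideas from that work. Convergence of its minimax-free hierarchy on compact convex sets was proved in \cite{WJYP} for rational exponents, and in \cite{DM} for real exponents.

\subsection{Convergence rates for SOS hierarchies}

Lasserre's hierarchy converges by Putinar's Positivstellensatz \cite{Put}. Quantitative results are surveyed in \cite{LSsurvey}.

Fang and Fawzi \cite{FF} proved the rate $O(n^2/r^2)$ for forms of fixed degree on the sphere. The rate $O(1/r^2)$ holds on the ball, and on the simplex and the cube when products of constraints are allowed \cite{Slot,LScube}. Without such products, Baldi and Slot \cite{BS} proved the rate $O(1/r)$ on the cube, together with a lower bound of order $1/r^8$. Gribling, de Klerk, and Vera \cite{GKV} improved the upper bound to $1/r^2$ times logarithmic factors.

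For general compact semialgebraic sets, Nie and Schweighofer \cite{NS} obtained a logarithmic rate, and Baldi and Mourrain \cite{BM} a polynomial one. The bound in \cite{BMP} is $O(r^{-1/(7\nu+3)})$ for a \L{}ojasiewicz exponent $\nu$. Further improvements appear in \cite{TT,HVZ}; for instance, \cite{TT} gives $O(1/r)$ on polytopes when products of constraints are allowed. The constants in these results depend on the constraints. We know of no earlier bound that is uniform over all polytopes of a given dimension. General convex bodies have been treated for other hierarchies, namely measure-based upper bounds \cite{SL} and symmetric extensions \cite{ZKSP}.

Our proofs borrow three ideas. Inverting a kernel operator on polynomials of low degree is the method of \cite{FF}. Rounding a pseudo-moment functional after reweighting it by a square comes from \cite{BKS14,BKS17}. Producing a true distribution by a simulated measurement is familiar from quantum de Finetti theorems such as \cite{NOP}.

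\subsection{Facts from approximation theory and convex geometry}\label{sec:facts}

Markov's inequality says that a univariate polynomial $p$ of degree at most $d$ has $|p'|\le2d^2\max_{[0,1]}|p|$ on $[0,1]$. Let $\bx,\ba,\ba'\in X$, and apply this along the segments from $\bx$ to $\ba$ and to $\ba'$. Since $D_{\ba-\ba'}=D_{\ba-\bx}-D_{\ba'-\bx}$, we get
\begin{equation}\label{eq:markov}
\|D_{\bu}f\|_X\le4d^2\|\bu\|\,\|f\|_X\qquad\text{for } f\in\cP_d,\ \bu\in\R^n.
\end{equation}
Iteration and Taylor's formula give, for $\bx\in X$ and all $\bu\in\R^n$,
\begin{equation}\label{eq:taylor}
|f(\bx+\bu)-f(\bx)-D_{\bu}f(\bx)|\le\rho(\|\bu\|)\,\|f\|_X,\qquad \rho(t)\doteq\sum_{k=2}^d\frac{(4d^2t)^k}{k!}.
\end{equation}

The following facts hold for every norm on $\R^n$; see \cite{Pis,AGM}. Here $\bg$ is a standard Gaussian vector.
\begin{itemize}
\item \emph{Auerbach's lemma.} There are coordinates in which $\max_j|x_j|\le\|\bx\|\le\sum_j|x_j|$.
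\item \emph{John's theorem.} Some $\bS\succ\zero$ has $|\bu|/\sqrt n\le\|\bS^{1/2}\bu\|\le|\bu|$ for all $\bu$.
\item \emph{The $MM^*$ estimate of Figiel, Tomczak-Jaegermann, and Pisier.} Some $\bS\succ\zero$ has $\E\|\bS^{1/2}\bg\|^2=1$ and $\E\|\bS^{-1/2}\bg\|_*\le Cn\log n$.
\item \emph{Gaussian concentration.} If $H$ is $\lambda$-Lipschitz for the Euclidean norm, then $H(\bg)\ge\E H(\bg)+\lambda s$ with probability at most $e^{-s^2/2}$.
\end{itemize}

\section{Conditional SOS certificates}\label{sec:cond}

\subsection{The conditional SOS cones}

\begin{definition}[Conditional SOS cones]
The cone $\csos{r,X}\subset\cP_{2r+1}$ consists of all finite sums $\sum_j\ell_jq_j^2$, where $q_j\in\cP_r$ and each $\ell_j\in\cP_1$ is nonnegative on $X$. The level-$r$ bound for $f\in\cP_{2r+1}$ is
\[
f_X^{(r)}\doteq\sup\{\gamma: f-\gamma\in\csos{r,X}\}.
\]
\end{definition}

Clearly $f_X^{(r)}\le f_X^\star$. The cone contains the squares of all elements of $\cP_r$, and it grows as $X$ shrinks. If $X$ is a polytope $\{\bx:\ell_i(\bx)\ge0,\ 1\le i\le m\}$, then Farkas' lemma gives
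\begin{equation}\label{eq:polytope}
\csos{r,X}=\Big\{s_0+\sum_{i=1}^m s_i\ell_i:\ s_0,\dots,s_m\text{ are SOS of degree at most }2r\Big\}.
\end{equation}
In this case $f_X^{(r)}$ is Lasserre's bound, with no products of constraints.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_\star\geq1$ with the following property. Suppose that
\begin{equation}\label{eq:eps}
\varepsilon\doteq\left(\frac{C_\star\, d^3\,n\log(nd)}{r}\right)^2\le1.
\end{equation}
Then every convex body $X\subset\R^n$ and every $f\in\cP_d$ satisfy
\[
f_X^\star-f_X^{(r)}\le\varepsilon\osc_X f.
\]
\end{theorem}

For fixed degree we can cover all levels.

\begin{theorem}\label{thm:all}
Let $r\ge d/2$ and $\theta=(n\log n)/r$. Every convex body $X\subset\R^n$ and every $f\in\cP_d$ satisfy
\[
f_X^\star-f_X^{(r)}\le C_d\osc_Xf\cdot
\begin{cases}\theta^2&\text{if }\theta\le1,\\ \theta^{d-1}&\text{if }\theta\ge1.\end{cases}
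\]
\end{theorem}

\subsection{Dual perspectives and solution recovery}

For $L\in\csos{r,X}^\dagger$, the formula $|q|_L\doteq L(q\bar q)^{1/2}$ defines a Hermitian seminorm on complex polynomials of degree at most $r$. If $q\in\cP_r$ has $L(q^2)>0$, we define the \emph{perspective point}
\[
\bb_q\doteq\frac{\big(L(x_1q^2),\dots,L(x_nq^2)\big)}{L(q^2)}.
\]
Every affine $\ell$ that is nonnegative on $X$ has $\ell(\bb_q)=L(\ell q^2)/L(q^2)\ge0$. Hence $\bb_q\in X$.

\begin{lemma}\label{lem:dual}
\textup{(i)} Suppose $\zero\in X$ and $L\in\csos{r,X}^\dagger$. For $\bxi\in\R^n$ and complex $q$ of degree less than $r$, we have $|(\bxi\cdot\bx)q|_L\le\|\bxi\|_*|q|_L$.

\textup{(ii)} For every convex cone $K$ with $\csos{r,X}\subset K\subset\cP_{2r+1}$ and every $f\in\cP_{2r+1}$,
\[
\sup\{\gamma:f-\gamma\in K\}=\inf\{L(f):L\in K^\dagger,\ L(1)=1\}.
\]
\end{lemma}

\begin{proof}
For (i), we may take $q$ real and $\bxi\neq\zero$. Put $t=\bxi\cdot\bx$ and $c=\|\bxi\|_*$, so that $c\pm t\ge0$ on $X$. Multiply the identity
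\[
2c(c^2-t^2)=(c-t)(c+t)^2+(c+t)(c-t)^2
\]
by $q^2$ and apply $L$.

For (ii), translate so that $\zero\in X$. Suppose $L\in K^\dagger$ has $L(1)=0$. By (i), $L(q^2)=0$ for all $q\in\cP_r$. Since $L((c\pm x_j)q^2)\ge0$ for large $c$, we also have $L(x_jq^2)=0$. Polarization gives $L=0$. Thus every nonzero $L\in K^\dagger$ has $L(1)>0$. If $\gamma$ is less than the infimum, all such $L$ have $L(f-\gamma)>0$, and so $f-\gamma\in K$ by the separation theorem. The opposite inequality is immediate.
\end{proof}

\begin{theorem}\label{thm:recover}
The constant $C_\star$ can be chosen so that the following holds under \eqref{eq:eps}. Let $L\in\csos{r,X}^\dagger$ have $L(1)=1$. There are a random polynomial $q\in\cP_{\lfloor r/2\rfloor}$ with $L(q^2)>0$ and a random number $\eta\ge0$ with $\E\eta\le\varepsilon$ such that, simultaneously for all $f\in\cP_d$,
\begin{align}
\left|\frac{L(fq^2)}{L(q^2)}-f(\bb_q)\right|&\le\eta\osc_Xf,\label{eq:local}\\
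|L(f)-\E f(\bb_q)|&\le\varepsilon\osc_Xf.\label{eq:global}
\end{align}
\end{theorem}

Theorems \ref{thm:all} and \ref{thm:recover} are proved in Section \ref{sec:proofs}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\bb_q\in X$, inequality \eqref{eq:global} gives $L(f)\ge f_X^\star-\varepsilon\osc_Xf$ for every normalized $L$ in the dual cone. Apply Lemma \ref{lem:dual}(ii).
\end{proof}

\subsection{A worked example}

The Euclidean ball is close to the worst case. The computation below is the uncertainty inequality on the sphere \cite{GG}. A related estimate appears in \cite{dKL}, in the analysis of measure-based upper bounds.

\begin{theorem}\label{thm:ball}
Let $X$ be the Euclidean unit ball and let $f(\bx)=-|\bx|^2$, so that $\osc_Xf=1$. For every $r\ge1$,
\[
f_X^\star-f_X^{(r)}\ge\tau\doteq\frac{(n-1)^2}{4r(r+n-2)}.
\]
Moreover, the supremum of $(f_P^\star-f_P^{(r)})/\osc_Pf$ over full-dimensional polytopes $P\subset\R^n$ is at least $\tau$.
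\end{theorem}

\begin{proof}
Integrals in this proof are over the unit sphere with its uniform probability measure, and gradients are tangential. Let $q\in\cP_r$ have $\int q^2=1$, and put $\lambda=\int u_1q^2$. Expansion in spherical harmonics gives $\int|\nabla q|^2\le r(r+n-2)$. We also have $-\Delta u_1=(n-1)u_1$ and $|\nabla u_1|^2=1-u_1^2$. Integration by parts and Cauchy--Schwarz give
\[
(n-1)^2\lambda^2=\Big(2\int q\,\nabla u_1\cdot\nabla q\Big)^2\le4r(r+n-2)\int(1-u_1^2)q^2 .
\]
The last integral is at most $1-\lambda^2$. Hence $(1+\tau)\lambda^2\le1$.

Define $L(p)=\int p(\sqrt{1+\tau}\,\bu)$. By rotation invariance, $L((c-\bxi\cdot\bx)q^2)\ge0$ whenever $c\ge|\bxi|$ and $q\in\cP_r$. Thus $L\in\csos{r,X}^\dagger$, and $f_X^{(r)}\le L(f)=-1-\tau$.

For $0<s<\tau$, choose a polytope $P$ with $X\subset P\subset\sqrt{1+s}\,X$. Then $f_P^{(r)}\le f_X^{(r)}$, so the relative error on $P$ is at least $(\tau-s)/(1+s)$. Let $s$ tend to zero.
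\end{proof}

Note that $\tau\ge\frac1{32}\min\{n/r,\,n^2/r^2\}$. So Theorem \ref{thm:all} is sharp up to a factor $C_d\log^2n$ when $r\ge n\log n$. For $d=2$ it is sharp up to a factor $C\log^2n$ at every level. Both statements remain true for Lasserre's hierarchy on polytopes, where the worst polytope may depend on $r$.

\subsection{Reference hierarchies}\label{sec:ref}

Any system of certificates that is closed under sums and under multiplication by squares, and that proves the affine inequalities valid on $X$, inherits our bounds. Here are two cases.

\begin{corollary}\label{cor:putinar}
Let $f\in\cP_d$ be positive on the convex body $X$, and suppose
\[
r\ge C_\star\,d^3\,n\log(nd)\sqrt{\frac{\max_Xf}{\min_Xf}}.
\]
\begin{enumerate}
\item If $X=\{\bx:\ell_i(\bx)\ge0,\ 1\le i\le m\}$ for affine $\ell_i$, then $f=s_0+\sum_is_i\ell_i$ for SOS polynomials $s_i$ of degree at most $2r$.
\item If $X=\{\bx:\bm A(\bx)\succeq\zero\}$ for a strictly feasible linear matrix inequality, then $f=s_0+\tr(\bm S\bm A)$ for an SOS polynomial $s_0$ and an SOS matrix $\bm S$, both of degree at most $2r$.
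\end{enumerate}
\end{corollary}

\begin{proof}
Here $\varepsilon\le\min_Xf/\max_Xf$, so Theorem \ref{thm:main} gives $f_X^{(r)}>0$. Hence $f\in\csos{r,X}$, and the first claim follows from \eqref{eq:polytope}. For the second, semidefinite duality writes each affine $\ell$ that is nonnegative on $X$ as $c+\tr(\bm Z\bm A)$, with $c\ge0$ and $\bm Z\succeq\zero$. Multiply these identities by the squares $q_j^2$ and add.
\end{proof}

An arbitrary convex body can be handled through finitely many values of its support function. The resulting semidefinite program has size polynomial in the order $\binom{n+r}{n}$ of the moment matrix.

\begin{corollary}\label{cor:support}
Assume \eqref{eq:eps}. There is a set $\mathcal N$ of at most $\binom{n+r}{n}^3$ vectors such that $P=\{\bx:\bxi\cdot\bx\le\sigma_X(\bxi)\text{ for all }\bxi\in\mathcal N\}$ is a polytope, and
\[
0\le f_X^\star-f_P^{(r)}\le4\varepsilon\osc_Xf\qquad\text{for all }f\in\cP_d.
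\]
\end{corollary}

\begin{proof}
Assume $\zero\in X$. Put $s=(n/r)^2$, so that $16d^2s\le\varepsilon\le1$. Let $\mathcal N$ be an $s$-net of the unit ball of $\|\cdot\|_*$, of size at most $(3/s)^n\le(r/n)^{3n}\le\binom{n+r}n^3$. For $\bx\in P$,
\[
t\doteq\dist(\bx,X)=\max_{\|\bxi\|_*\le1}\big(\bxi\cdot\bx-\sigma_X(\bxi)\big)\le s(\|\bx\|+1)\le s(t+2).
\]
Thus $t\le4s$. Shift $f$ so that $\|f\|_X=\frac12\osc_Xf$. By \eqref{eq:markov} and Taylor's formula, $f(\bx)$ differs from a value of $f$ on $X$ by at most $(e^{16d^2s}-1)\|f\|_X\le\varepsilon\osc_Xf$. Hence $f_P^\star\ge f_X^\star-\varepsilon\osc_Xf$ and $\osc_Pf\le3\osc_Xf$. Now apply Theorem \ref{thm:main} to $P\supset X$.
\end{proof}

We turn to partial dualization. Let $G\subset\cP_d$ be any family of further constraints, scaled so that $\osc_Xg\le1$ for $g\in G$. Suppose that
\[
S=\{\bx\in X:g(\bx)\ge0\text{ for all }g\in G\}
\]
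is nonempty, and let $v(\bx)=\sup_{g\in G}\max\{0,-g(\bx)\}$. Define $(f,G)_X^{(r)}$ in the same way as $f_X^{(r)}$, but allow in addition the terms $gq^2\in\cP_{2r+1}$ with $g\in G$.

\begin{corollary}\label{cor:nonconvex}
Assume \eqref{eq:eps}, and let $f\in\cP_d$. For every $\lambda\ge0$,
\[
(f,G)_X^{(r)}\ge\inf_X\,(f+\lambda v)-\varepsilon\,(\osc_Xf+\lambda).
\]
If $\dist(\bx,S)^\nu\le\kappa\,v(\bx)$ on $X$ for some $\nu\ge1$ and $\kappa>0$, then
\[
0\le\min_Sf-(f,G)_X^{(r)}\le\big(\varepsilon+2d^2(\kappa\varepsilon)^{1/\nu}\big)\osc_Xf.
\]
\end{corollary}

\begin{proof}
Let $L$ be nonnegative on the enlarged cone, with $L(1)=1$. Take $q$ and $\eta$ from Theorem \ref{thm:recover}. We have $L(gq^2)\ge0$ for all $g\in G$, so \eqref{eq:local} gives $v(\bb_q)\le\eta$. Therefore
\[
\E v(\bb_q)\le\varepsilon\qquad\text{and}\qquad L(f)\ge\E f(\bb_q)-\varepsilon\osc_Xf.
\]
With Lemma \ref{lem:dual}(ii), this proves the first claim. By \eqref{eq:markov}, $f$ is Lipschitz on $X$ with constant $2d^2\osc_Xf$. By Jensen's inequality, $\E\dist(\bb_q,S)\le(\kappa\varepsilon)^{1/\nu}$. The second claim follows.
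\end{proof}

This applies to Lasserre's hierarchy on a general compact semialgebraic set. Suppose that $G$ is finite and contains $1-|\bx|^2$, and let $X$ be the unit ball. For unit vectors $\ba$ we have $2(1-\ba\cdot\bx)=(1-|\bx|^2)+|\bx-\ba|^2$. So every certificate for $(f,G)_X^{(r)}$ is a Putinar certificate of degree at most $2r+2$. \L{}ojasiewicz's inequality provides some $\nu$ and $\kappa$, and the hierarchy converges at the rate $O(r^{-2/\nu})$. If the gradients of the active constraints are linearly independent throughout $S$, one can take $\nu=1$ \cite{BMP}. The rate is then $O(1/r^2)$.

\section{Conditioning a pseudo-moment functional}\label{sec:proofs}

Our statements are invariant under affine changes of variables. We may therefore assume that $\zero\in X$ and that the coordinates are those of Auerbach's lemma. In particular $\|\bx\|\le1$ on $X$. Fix $L\in\csos{r,X}^\dagger$ with $L(1)=1$.

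\subsection{A kernel adapted to the body}

The noise in our observations has density $\psi^2$, where $\psi$ is given by the next lemma. Its proof is in the appendix.

\begin{lemma}\label{lem:kernel}
There is an absolute constant $C_0\ge3$ with the following property. For every norm on $\R^n$ and every $h>0$, some real, even Schwartz function $\psi$ satisfies
\[
\int\psi^2=1,\qquad\int\|\bz\|^{2d}\psi(\bz)^2\,d\bz\le h^{2d},
\]
and $\hat\psi(\bxi)=0$ whenever $\|\bxi\|_*>C_0\,dn\log(nd)/h$.
\end{lemma}

We use the parameters
\[
B=\frac r{60},\qquad N=\lfloor r/2\rfloor,\qquad h=\frac{C_0\,dn\log(nd)}{B},\qquad\delta=e^{-4B},
\]
so that $\hat\psi$ is supported in $\{\|\bxi\|_*\le B\}$. \emph{Until Section \ref{sec:finish} we assume $h\le n$.} Then $e^B\ge(nd)^{3d}$, $B\geq 8$, and $N\ge20B\ge d$. Since $B\ge d/h$, we also have $\delta\le h^k$ for $0\le k\le d$. Finally,
\begin{equation}\label{eq:tail}
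\sum_{k+l>N}2^{-k-l}=(N+3)2^{-N}\le e^{-12B},
\end{equation}
where $k$ and $l$ range over the nonnegative integers.

Define an operator on $\cP_d$ by
\[
(\cK F)(\bx)\doteq\int F(\bx+\bz)\,\psi(\bz)^2\,d\bz.
\]
It fixes affine functions because $\psi$ is even. It is invertible because $\cK-I$ lowers degrees.

Put $w(\by)=(1+\sum_jy_j^{2d})^{1/2}$. By \eqref{eq:markov} and Taylor expansion at the origin, the absolute values of the coefficients of $F\in\cP_d$ sum to at most $(1+4d^2n)^d\|F\|_X\le e^B\|F\|_X$. A monomial of degree at most $d$ is bounded in absolute value by $w$, and has seminorm at most one by Lemma \ref{lem:dual}(i). Hence
\begin{equation}\label{eq:crude}
|F(\by)|\le e^B\|F\|_X\,w(\by)\qquad\text{and}\qquad|F|_L\le e^B\|F\|_X.
\end{equation}

\subsection{Polynomial modulators}

We would like to reweight $L$ by the function $\bx\mapsto\psi(\by-\bx)^2$. Since $L$ acts only on polynomials, we replace $\psi(\by-\bx)$ by its Taylor polynomial in $\bx$:
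\[
q_{\by}\doteq\sum_{k=0}^N\psi_{k,\by},\qquad\psi_{k,\by}(\bx)\doteq\frac{(-1)^k}{k!}\,(D_{\bx}^k\psi)(\by).
\]
The functional $L$ always acts on the variable $\bx$. All integrals below converge because $\psi$ is a Schwartz function.

\begin{lemma}\label{lem:decay}
If $a$ is a polynomial with $\deg a+k\le r$, then
\[
\Big(\int w(\by)^2\,|a\psi_{k,\by}|_L^2\,d\by\Big)^{1/2}\le e^{3B}\,2^{-k}\,|a|_L.
\]
\end{lemma}

\begin{proof}
We use Plancherel's theorem for functions with values in a finite-dimensional space with a Hermitian seminorm. The Fourier transform of $\by\mapsto\psi_{k,\by}$ is $\hat\psi(\bxi)(-i\bxi\cdot\bx)^k/k!$. By Lemma \ref{lem:dual}(i) and the inequality $B^k/k!\le2^{-k}e^{2B}$, the $L^2$ norm of $\by\mapsto|a\psi_{k,\by}|_L$ is at most $e^{2B}2^{-k}|a|_L$.

The Fourier transform of $\by\mapsto y_j^d\psi_{k,\by}$ is
\[
i^d\sum_{s=0}^{\min\{d,k\}}\binom ds\,\partial_j^{d-s}\hat\psi(\bxi)\,(-ix_j)^s\,\frac{(-i\bxi\cdot\bx)^{k-s}}{(k-s)!}.
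\]
Here $\|\partial_j^{d-s}\hat\psi\|_2=\|z_j^{d-s}\psi\|_2\le h^{d-s}\le n^{d-s}$. The linear form $x_j$ has dual norm one. So the $L^2$ norm of $\by\mapsto|y_j^d\,a\psi_{k,\by}|_L$ is at most
\[
\sum_{s=0}^d\binom ds\,n^{d-s}\,2^{s-k}e^{2B}|a|_L=(n+2)^d\,e^{2B}2^{-k}|a|_L.
\]
Add the squares of these $n+1$ bounds, and use $\sqrt{n+1}\,(n+2)^d\le e^B$.
\end{proof}

The next lemma says that truncation has little effect. Its second part is the key estimate: the two observations are close in the norm of $X-X$, although that norm is not a polynomial.

\begin{lemma}\label{lem:trunc}
\textup{(i)} For $F\in\cP_d$ and $a,a'\in\cP_N$,
\[
\Big|\int F(\by)\,L(aa'q_{\by}^2)\,d\by-L(aa'\,\cK F)\Big|\le e^{-5B}\,\|F\|_X\,|a|_L\,|a'|_L.
\]
\textup{(ii)} For integers $0\le m\le d$,
\[
\iint\|\by'-\by\|^m\,L(q_{\by}^2q_{\by'}^2)\,d\by\,d\by'\le5(2h)^m.
\]
\end{lemma}

\begin{proof}
For (i), expand $q_{\by}^2=\sum_{k,l\le N}\psi_{k,\by}\psi_{l,\by}$. By the Leibniz rule, the terms with $k+l=s\le N$ add up to $(-1)^sD_{\bx}^s(\psi^2)(\by)/s!$. Multiply by $F(\by)$, integrate by parts, and sum over $s\le N$. Since $N\ge d$, Taylor's formula shows that the result is exactly $\cK F(\bx)$.

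For the remaining terms, use $|L(aa'\psi_{k,\by}\psi_{l,\by})|\le|a\psi_{k,\by}|_L|a'\psi_{l,\by}|_L$. By \eqref{eq:crude}, Cauchy--Schwarz, and Lemma \ref{lem:decay}, the pair $(k,l)$ contributes at most $e^{7B}2^{-k-l}\|F\|_X|a|_L|a'|_L$. Now apply \eqref{eq:tail}.

For (ii), write $q_{\by}q_{\by'}=Q(\by,\by')+R(\by,\by')$, where $Q$ collects the products $\psi_{k,\by}\psi_{l,\by'}$ with $k+l\le N$. Then
\[
L(q_{\by}^2q_{\by'}^2)\le2|Q|_L^2+2|R|_L^2.
\]
Two applications of Lemma \ref{lem:decay} to each term of $R$, followed by \eqref{eq:tail}, give
\[
\Big(\iint w(\by)^2w(\by')^2|R|_L^2\Big)^{1/2}\le e^{-6B}.
\]
Since $\|\by'-\by\|^m\le(2n)^dw(\by)w(\by')$ and $w\geq1$, the term $2|R|_L^2$ contributes at most $2(2n)^de^{-12B}\le\delta\le(2h)^m$.

To treat $Q$, fix $\bu$ and put $\Psi_{\bu}(\by)=\psi(\by)\psi(\by+\bu)$. The Fourier transform of $\Psi_{\bu}$ is supported in $\{\|\bxi\|_*\le2B\}$. By the Leibniz rule, the Fourier transform of $\by\mapsto Q(\by,\by+\bu)$ is
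\[
\hat\Psi_{\bu}(\bxi)\,E_{\bxi},\qquad\text{where }E_{\bxi}(\bx)\doteq\sum_{s=0}^N\frac{(-i\bxi\cdot\bx)^s}{s!}.
\]
In the expansion of $E_{\bxi}\bar E_{\bxi}$, the terms of total degree at most $N$ add up to one. For $\|\bxi\|_*\le2B$, Lemma \ref{lem:dual}(i) and \eqref{eq:tail} therefore give
\[
|E_{\bxi}|_L^2\le1+\sum_{k+l>N}\frac{(2B)^{k+l}}{k!\,l!}\le1+e^{8B}e^{-12B}\le2.
\]
By Plancherel's theorem,
\[
\int|Q(\by,\by+\bu)|_L^2\,d\by\le2\int\psi(\by)^2\psi(\by+\bu)^2\,d\by.
\]
The last integral is the density at $\bu$ of $\bz'-\bz$, where $\bz$ and $\bz'$ are independent with density $\psi^2$. Hence $2|Q|_L^2$ contributes at most $4\,\E\|\bz'-\bz\|^m\le4(2h)^m$.
\end{proof}

\subsection{Two observations}

Put $p(\by)=L(q_{\by}^2)$ and $Z=\int p$. Lemma \ref{lem:trunc}(i) gives $|Z-1|\le\delta$. If $p(\by)=0$, then $L(fq_{\by}^2)=0$ for all $f\in\cP_d$ by Cauchy--Schwarz. We omit such $\by$ from all integrals. For the others, define
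\[
L_{\by}(f)=\frac{L(fq_{\by}^2)}{p(\by)},\qquad\bb(\by)=\bb_{q_{\by}}\in X,\qquad d\mu_{\by}(\by')=\frac{L(q_{\by}^2q_{\by'}^2)}{p(\by)}\,d\by'.
\]
The measure $\mu_{\by}$ is nonnegative. It plays the role of the law of the second observation, given the first. Lemma \ref{lem:trunc}(i) with $a=a'=q_{\by}$ gives
\begin{equation}\label{eq:post}
\Big|\int F\,d\mu_{\by}-L_{\by}(\cK F)\Big|\le\delta\|F\|_X\qquad\text{for }F\in\cP_d.
\end{equation}
Take $F=1$, and then $F(\bx)=\bxi\cdot(\bx-\bb(\by))$, for which $\|F\|_X\le\|\bxi\|_*$. This yields
\begin{equation}\label{eq:mean}
|\mu_{\by}(\R^n)-1|\le\delta,\qquad\Big\|\int(\by'-\bb(\by))\,d\mu_{\by}(\by')\Big\|\le\delta.
\end{equation}

\begin{lemma}\label{lem:close}
For integers $1\le k\le d$,
\begin{align*}
\int\|\by-\bb(\by)\|^k\,p(\by)\,d\by&\le10(4h)^k,\\
\iint\|\by'-\bb(\by)\|^k\,d\mu_{\by}(\by')\,p(\by)\,d\by&\le5(8h)^k.
\end{align*}
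\end{lemma}

\begin{proof}
Put $t=\|\by'-\by\|+2h$. By the binomial theorem and Lemma \ref{lem:trunc}(ii),
\[
\iint t^k\,d\mu_{\by}\,p(\by)\,d\by\le5(4h)^k.
\]
Fix $\by$ and let $M=\mu_{\by}(\R^n)\ge1/2$. By \eqref{eq:mean} and $\delta\le h$,
\[
M\|\by-\bb(\by)\|\le\int\|\by'-\by\|\,d\mu_{\by}+\delta\le\int t\,d\mu_{\by}.
\]
Jensen's inequality gives $M\|\by-\bb(\by)\|^k\le\int t^k\,d\mu_{\by}$, which proves the first claim. Since $\|\by'-\bb(\by)\|\le t+\|\by-\bb(\by)\|$, Minkowski's inequality then gives $\int\|\by'-\bb(\by)\|^k\,d\mu_{\by}\le2^k\int t^k\,d\mu_{\by}$. This proves the second claim.
\end{proof}

\subsection{Completing the proofs}\label{sec:finish}

\begin{proof}[Proof of Theorem \ref{thm:recover}]
We have $d^2h=60C_0\sqrt\varepsilon/C_\star$. Take $C_\star$ large enough that $32d^2h\le1$. Then $h\le n$, $\rho(h)\le1/2$, and $\rho(h)\le\rho(8h)\le(32d^2h)^2$. Draw $\by$ from the density $p/Z$, and set
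\[
q=q_{\by},\qquad\eta=5d^2\delta+\rho(h)+\int\rho(\|\by'-\bb(\by)\|)\,d\mu_{\by}(\by').
\]
Lemma \ref{lem:close} and $\delta\le h^2$ give
\[
\E\eta\le5d^2\delta+\rho(h)+10\rho(8h)\le Cd^4h^2.
\]

Let $f\in\cP_d$. Neither \eqref{eq:local} nor \eqref{eq:global} changes when a constant is added to $f$, so assume $\|f\|_X=\frac12\osc_Xf$. Put $F=\cK^{-1}f$. Average \eqref{eq:taylor} against the even density $\psi^2$ to obtain
\[
\|f-F\|_X\le\rho(h)\|F\|_X.
\]
In particular $\|F\|_X\le2\|f\|_X=\osc_Xf$.

Now expand $F$ at the point $\bb=\bb(\by)\in X$. By \eqref{eq:mean}, the linear term almost integrates to zero. More precisely, \eqref{eq:markov}, \eqref{eq:taylor}, and \eqref{eq:mean} give
\[
\Big|\int F\,d\mu_{\by}-F(\bb)\Big|\le\Big(\delta+4d^2\delta+\int\rho(\|\by'-\bb\|)\,d\mu_{\by}\Big)\|F\|_X.
\]
Combine this with \eqref{eq:post} and $|F(\bb)-f(\bb)|\le\rho(h)\|F\|_X$. We get $|L_{\by}(f)-f(\bb)|\le\eta\osc_Xf$, which is \eqref{eq:local}.

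Finally, apply Lemma \ref{lem:trunc}(i) to the constant function $1$, with $a=f$ and $a'=1$. Together with \eqref{eq:crude}, it gives $|L(f)-Z\,\E L_{\by}(f)|\le\delta\|f\|_X$. Hence
\[
|L(f)-\E f(\bb)|\le\delta\|f\|_X+Z\,\E\eta\,\osc_Xf+|Z-1|\,\|f\|_X\le Cd^4h^2\osc_Xf.
\]
For a large enough absolute constant $C_\star$ we have $Cd^4h^2\le\varepsilon$. This gives both $\E\eta\le\varepsilon$ and \eqref{eq:global}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Shift $f$ so that $f(\zero)=0$. Then $f_X^\star\le0$ and $\|f\|_X\le\osc_Xf$. We claim that
\begin{equation}\label{eq:low}
|L(f)|\le C_d(1+h)^{d-1}\|f\|_X.
\end{equation}
Since $h\le C_d\theta$, the claim and Lemma \ref{lem:dual}(ii) prove the theorem when $\theta\ge1$. They also prove it when $\theta\le1$ and \eqref{eq:eps} fails, because $\theta$ is then bounded below in terms of $d$. The remaining case is Theorem \ref{thm:main}.

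Suppose first that $h>n$. Write
\[
f(\bx)=\sum_{k=1}^d\frac1{k!}\sum_{j_1,\dots,j_{k-1}}x_{j_1}\cdots x_{j_{k-1}}\ \big(\bx\cdot\nabla\partial_{j_1}\cdots\partial_{j_{k-1}}f(\zero)\big).
\]
Each summand is a product of $k\le2r$ linear forms. By \eqref{eq:markov}, the last form has dual norm at most $(4d^2)^k\|f\|_X$, and the others have dual norm one. Split the product into two factors of degree at most $r$, and apply Cauchy--Schwarz and Lemma \ref{lem:dual}(i). This gives $|L(f)|\le C_dn^{d-1}\|f\|_X$, which implies \eqref{eq:low}.

Now suppose that $h\le n$. Write $f(\bx)=\bx\cdot\bm V(\bx)$, where $\bm V(\bx)=\int_0^1\nabla f(s\bx)\,ds$. The entries of $\bm V$ lie in $\cP_{d-1}$, and $\|\bu\cdot\bm V\|_X\le4d^2\|\bu\|\,\|f\|_X$. Let $\bm W=\cK^{-1}\bm V$, entry by entry.

We have $\cK=I+\sum_{k=2}^d\cK_k$, where $\cK_k=\frac1{k!}\int D_{\bz}^k\,\psi(\bz)^2d\bz$. The operator $\cK_k$ lowers degrees by $k$, and has norm at most $(4d^2h)^k$ with respect to $\|\cdot\|_X$. Use the finite Neumann series for $\cK^{-1}$, and expand at the origin. This writes $\bu\cdot\bm W(\by)$ as a sum of at most $C_d$ terms
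\[
\pm\frac1{s!}\big(D_{\by}^s\,\cK_{k_1}\cdots\cK_{k_j}(\bu\cdot\bm V)\big)(\zero),\qquad s+k_1+\dots+k_j\le d-1.
\]
Therefore
\[
\|\bm W(\by)\|_*\le C_d(1+h+\|\by\|)^{d-1}\|f\|_X.
\]
Apply Lemma \ref{lem:trunc}(i) with $F=W_j$, $a=x_j$, and $a'=1$, and sum over $j$. Since $ne^{-5B}\le1$, we obtain
\[
\Big|L(f)-\int\bm W(\by)\cdot\bb(\by)\,p(\by)\,d\by\Big|\le C_d(1+h)^{d-1}\|f\|_X.
\]
We have $\|\bb(\by)\|\le1$ and $\|\by\|\le1+\|\by-\bb(\by)\|$. By Lemma \ref{lem:close}, the integral is also at most $C_d(1+h)^{d-1}\|f\|_X$ in absolute value. This proves \eqref{eq:low}.
\end{proof}

\section{Discussion and Conclusion}

Conditioning SOS certificates on a convex set leads to error bounds that involve only the dimension, the degree, and the level. The perspective map accounts for their quality in two ways. It returns points that lie exactly in $X$, so no error bound for the constraints of $X$ is needed. It also returns conditional means, so first-order terms cancel and the error is quadratic in the noise level.

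These results measure the strength of certificates. At levels $r\ge n$ the relaxations have size exponential in $n$. We also do not claim that a fixed level can be computed in polynomial time from a separation oracle for $X$. In that respect the analogy with conditional SAGE certificates is incomplete.

Several questions remain. Can the logarithm be removed, so that the ball is the worst case up to a constant factor? For $d\ge3$ and $r$ much smaller than $n$, is the exponent $d-1$ in Theorem \ref{thm:all} necessary? We have not tried to optimize the power of $d$ in Theorem \ref{thm:main}. Finally, Theorem \ref{thm:ball} leaves open whether Lasserre's hierarchy converges faster than $1/r^2$ on each fixed polytope.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
The statement is invariant under linear changes of coordinates. By dilation, it suffices to prove it for one value of $h$.

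\emph{Choice of coordinates.} Let $\bS_1$ be given by the $MM^*$ estimate. Let $\bS_2$ be $1/n$ times the matrix in John's theorem. Then $\E\|\bS_2^{1/2}\bg\|^2\le1$ and $\|\bxi\|_*\le n|\bS_2^{1/2}\bxi|$. Put $\bS=\bS_1+\bS_2$.

A centered Gaussian vector with covariance $\bS$ is a sum of two with covariances $\bS_1$ and $\bS_2$, so $\E\|\bS^{1/2}\bg\|^2\le4$. Since $\bS^{-1}\preceq\bS_1^{-1}$, Jensen's inequality gives $\E\|\bS^{-1/2}\bg\|_*\le\E\|\bS_1^{-1/2}\bg\|_*$. In coordinates where $\bS$ is the identity, we thus have
\[
\E\|\bg\|^2\le4,\qquad\E\|\bg\|_*\le Cn\log n,\qquad\|\bxi\|_*\le n|\bxi|.
\]
If $\|\bxi\|_*\le1$, then $|\bxi|^2=\E(\bxi\cdot\bg)^2\le4$. Hence $\|\bz\|\le2|\bz|$ for all $\bz$. For $s>0$, put $T=\E\|\bg\|_*+ns$. Gaussian concentration gives
\[
\big(\E\|\bg\|^{2d}\big)^{1/(2d)}\le C\sqrt d,\qquad\mathbb P(\|\bg\|_*\ge T)\le e^{-s^2/2}.
\]

\emph{A smooth cutoff.} Fix a smooth even probability density supported in $[-1,1]$, and rescale it to $[-1/(dn),1/(dn)]$. Let $\beta$ be the $n$-fold product density. It is supported in $\{|\bxi|\le1/d\}$, and $\|\partial_j\beta\|_1\le Cdn$. Let $\chi$ be the convolution of the indicator of $\{\|\bxi\|_*\le T+n\}$ with $d$ copies of $\beta$. Then $\chi$ is smooth and even, with values in $[0,1]$. It equals one where $\|\bxi\|_*\le T$ and vanishes where $\|\bxi\|_*>T+2n$. Placing each derivative on a different copy of $\beta$ gives $|\partial_j^k\chi|\le(Cdn)^k$ for $k\le d$.

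\emph{The kernel.} Let $\phi$ be the square root of the standard Gaussian density. Its inverse Fourier transform $\psi_0$ is real, and $\psi_0^2$ is the density of $\bg/2$. Let $\psi_1$ be the inverse Fourier transform of $(1-\chi)\phi$. Then $\|\psi_1\|_2^2\le e^{-s^2/2}$.

The usual bound on Hermite polynomials gives $|\partial_j^k\phi|\le(k+|\xi_j|)^k\phi$. By the Leibniz rule, $\partial_j^d\hat\psi_1$ is bounded in absolute value by $(Cdn+|\xi_j|)^d\phi$, and it vanishes where $\|\bxi\|_*<T$. Cauchy--Schwarz gives
\[
\|\partial_j^d\hat\psi_1\|_2^2\le(Cdn)^{2d}e^{-s^2/4}.
\]
Since $\|\bz\|^{2d}\le4^dn^{d-1}\sum_jz_j^{2d}$, Plancherel's theorem yields
\[
\int\|\bz\|^{2d}\psi_1^2\le(4n)^d(Cdn)^{2d}e^{-s^2/4}.
\]
Take $s=C\sqrt{d\log(nd)}$, with $C$ so large that this integral and $\|\psi_1\|_2^2$ are both at most $1/4$.

Set $\psi=(\psi_0-\psi_1)/\|\psi_0-\psi_1\|_2$, and note that the denominator is at least $1/2$. The Fourier transform of $\psi$ is a multiple of $\chi\phi$, so $\psi$ is a real, even Schwartz function. By the triangle inequality,
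\[
\Big(\int\|\bz\|^{2d}\psi^2\Big)^{1/(2d)}\le C\sqrt d.
\]
Finally, $\hat\psi$ is supported where $\|\bxi\|_*\le T+2n\le Cn\sqrt d\log(nd)$. The product of these two bounds is at most $C_0\,dn\log(nd)$ for an absolute constant $C_0\ge3$, as required.
\end{proof}

\end{document}
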